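# Near-Optimal Oversampling for Deterministic CUR Algorithms with Outdated Singular Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** CUR algorithms for time-dependent matrices select entries using the singular vectors of the previous time step. We ask how much oversampling is needed to compensate for the motion of these vectors. The target is an $n\times s$ matrix of rank at most $r$ whose column and row spaces lie within an angle $\theta<\pi/2$ of two known $r$-dimensional subspaces. A deterministic algorithm may adaptively read $r$ rows, $r$ columns and $N$ additional entries. Assuming $\min(n,s)\sin^2\theta\ge 256r$, we prove that exact recovery requires
$$N\gtrsim\min\{ns,\ r(n+s)\tan^2\theta\,\log(e\sec\theta)\}$$
in the worst case over the known subspaces. This bound is attained up to a constant when $\theta$ is bounded away from $\pi/2$, and up to a factor $O(1+\log r)$ in general. Under the same assumption, the cross oversampling pattern of Palkar and Babaee needs at least $ns\sin^4\theta/16$ additional entries in the worst case. We also treat perturbed matrices, given a bound on the perturbation, with a logarithmic overhead. Only entry evaluations are counted, and the sampling patterns come from existence theorems.

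## 1. Introduction

Low-rank approximation is a basic tool of reduced-order modeling. For nonlinear matrix differential equations, its main expense is often the evaluation of matrix entries. An efficient method must decide which entries to evaluate before it has seen the matrix. The natural guide is the solution at the preceding time step, whose singular vectors are slightly out of date. This paper quantifies the cost of relying on them.

### 1.1. CUR Decompositions

A matrix $A\in\mathbb R^{n\times s}$ of rank $r$ is determined by any $r$ rows and $r$ columns with a nonsingular intersection [2]. The indices can be found by pivoting on the residual [3], or by applying the discrete empirical interpolation method (DEIM) to singular vectors [4]. Oversampling improves the conditioning of the resulting approximation [5].

Palkar and Babaee [1] proposed an economical form of oversampling, CUR-CR-OS. It enlarges only the intersection, by $m_r$ rows and $m_c$ columns, at a cost of $m_rm_c$ additional entries. Their error bound involves the exact singular vectors of the target. Their time integrator has only the previous ones available.

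Some prior information is indispensable. Without it, even the error of a CUR approximation cannot be estimated reliably from a few columns [6]. Matrix completion usually assumes incoherence and uses random samples [7, 8] or expander patterns [9]; prior subspaces are exploited in [8]. Closeness to a known subspace does not imply incoherence, since a rotation by $\theta$ can move a fraction $\sin^2\theta$ of a vector's energy into one coordinate. Deterministic recovery without prior information is possible from general linear measurements [10], but we are restricted to entries.

### 1.2. Dynamical Low-Rank Approximation

In dynamical low-rank approximation [11], the projector-splitting and basis-update integrators have an *exactness property* [12, 13]. They reproduce a rank-$r$ trajectory whenever consecutive singular subspaces make an angle smaller than $\pi/2$. These integrators use matrix-vector products, which in general involve every entry.

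CUR integrators [1, 14] avoid that cost, but their selected entries can miss part of the new matrix. Park and Nakatsukasa [15] discuss an adversarial example for index reuse, and obtain error control by randomly sketching the whole matrix. To our knowledge, the number of entries needed for exactness up to a prescribed angle has not been determined.

### 1.3. Contributions

The first three results concern deterministic algorithms and assume $\min(n,s)\sin^2\theta\ge256r$.

1. We show that exactness with the sampling pattern of [1] requires $m_rm_c\ge ns\sin^4\theta/16$ for certain known subspaces (Corollary 2.5).
2. For the same subspaces, we prove a lower bound for all adaptive sampling patterns. It holds even if the target has rank exactly $r$ and condition number one (Theorem 2.7).
3. For arbitrary known subspaces, we attain this bound within a factor $O(1+\log r)$ (Theorem 2.11). For $\theta\le\pi/4$, the optimal worst-case cost is $\Theta(r(n+s)\sin^2\theta)$.
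4. We give a rank-adaptive algorithm for perturbed matrices. It needs an upper bound on the perturbation and has a logarithmic overhead (Theorem 2.12).

At a fixed angle and rank, the oversampling cost can therefore be reduced from quadratic to linear in the dimensions, and no further.

Section 2 contains the model and the bounds. Section 3 gives two explicit examples, and §4 discusses limitations. One counting argument is deferred to §5.

## 2. Methodology

### 2.1. Preliminaries

We use MATLAB-style indexing. The spectral and nuclear norms are $\|\cdot\|$ and $\|\cdot\|_*$. For a set $\Omega$ of positions, $\|B\|_\Omega=\max_{(i,j)\in\Omega}|B_{ij}|$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. Throughout, $U\in\mathbb R^{n\times r}$ and $Y\in\mathbb R^{s\times r}$ have orthonormal columns, and $0\le\theta<\pi/2$.

**Definition 2.1.** Let $\mathcal K_\theta(U)=\{x:\|U^Tx\|\ge\cos\theta\,\|x\|\}$. The class $\mathcal A_\theta=\mathcal A_\theta(U,Y)$ consists of the matrices $B$ with
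$$\operatorname{range}(B)\subset\mathcal K_\theta(U),\qquad \operatorname{range}(B^T)\subset\mathcal K_\theta(Y).$$

Every such $B$ has rank at most $r$. If $B(I,J)$ is nonsingular, then the residual $B-B(:,J)B(I,J)^{-1}B(I,:)$ has rank $\operatorname{rank}(B)-|I|$. It belongs to $\mathcal A_\theta$, because its column and row spaces lie in those of $B$.

Suppose $\|Fx\|\ge a\|x\|$ on the column space of a matrix $B$ and $\|Gy\|\ge b\|y\|$ on its row space. Comparing singular values gives
$$\|FBG^T\|_*\ge ab\,\|B\|_*. \tag{2.1}$$

We use three published results.

- **(P1)** [16, Theorem 3.5]. For $r<m<n$, there is a set $\mathbf p$ of $m$ indices with $\sigma_{\min}(U(\mathbf p,:))\ge(1-\sqrt{r/m})/(1+\sqrt{n/m})$.
- **(P2)** [17, Corollary 1.5]. Let $g$ be a positive integer. If a matrix has orthonormal columns and squared row norms at most $1/g$, its rows can be partitioned into $g$ submatrices of squared spectral norm at most $4/g$.
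- **(P3)** [18]. For every $G$ and every $d\ge3$, some sum $\Gamma$ of $d$ permutation matrices of order $G$ satisfies $\|\Gamma-(d/G)\mathbf 1\mathbf 1^T\|\le2\sqrt{d-1}$.

### 2.2. Problem setup

An algorithm knows $U$, $Y$ and $\theta$, and reads entries of $A$ deterministically. Each choice may depend on earlier answers. Its *oversampling cost* is at most $N$ if the entries it reads are covered by $r$ rows, $r$ columns and $N$ other positions. The rows and columns may depend on $A$.

Let $N_\theta(n,s,r)$ be the smallest $N$ such that, for every $U$ and $Y$, some algorithm of cost at most $N$ recovers every $A\in\mathcal A_\theta$ exactly.

In time integration, $U$ and $Y$ are the bases of the previous rank-$r$ solution $A_0$. Any $A$ of rank $r$ with $\|A-A_0\|\le\sigma_r(A_0)\sin\theta$ belongs to $\mathcal A_\theta$. Indeed, if $\Pi$ is the orthogonal projector onto the range of $A$, then $\sigma_r(A_0)\|(I-\Pi)U\|\le\|A-A_0\|$, and the same holds for the row space.

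**Definition 2.2.** A set $\Omega$ of positions is a *test set* if no nonzero matrix in $\mathcal A_\theta$ vanishes on $\Omega$.

**Lemma 2.3.** *A test set $\Omega$ yields an exact algorithm of cost at most $|\Omega|$. Conversely, the positions read by an exact algorithm on the input $A=0$ form a test set.*

*Proof.* Read $\Omega$. While the residual has a nonzero entry in $\Omega$, read its row and column and perform one step of Gaussian elimination with that pivot. Each step lowers the rank of the residual and keeps it in $\mathcal A_\theta$. After at most $r$ steps the residual vanishes on $\Omega$, and hence everywhere.

For the converse, a matrix that vanishes on the positions read cannot be distinguished from zero. ∎

The lower bounds use the assumption
$$\min(n,s)\sin^2\theta\ge256r \tag{2.2}$$
and the following *reference bases*. Choose $r$ disjoint classes of $n'=\lfloor n/r\rfloor$ rows and $r$ disjoint classes of $s'=\lfloor s/r\rfloor$ columns. The columns of $U$ and $Y$ are the normalized indicator vectors of these classes. Note that $n'\ge n/(2r)$ and $s'\ge s/(2r)$.

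### 2.3. Limits of cross oversampling

The *cross oversampling pattern* of [1] consists of $r$ rows $\mathbf p$, $r$ columns $\mathbf s$, and a block $\bar{\mathbf p}\times\bar{\mathbf s}$. Here $\bar{\mathbf p}\supset\mathbf p$ has $r+m_r$ elements and $\bar{\mathbf s}\supset\mathbf s$ has $r+m_c$ elements. Write $\omega_U(I)=\sigma_{\min}(U(I,:))$, and define $\omega_Y$ similarly.

**Lemma 2.4.** *The cross oversampling pattern is a test set if and only if*
$$\sin\theta<\max\big\{\omega_U(\mathbf p),\ \omega_Y(\mathbf s),\ \min\{\omega_U(\bar{\mathbf p}),\omega_Y(\bar{\mathbf s})\}\big\}.$$

*Proof.* We have $\|U(I^c,:)\|^2=1-\omega_U(I)^2$. Thus $\mathcal K_\theta(U)$ contains a nonzero vector vanishing on $I$ exactly when $\omega_U(I)\le\sin\theta$.

If the stated inequality holds, restriction to the rows $\mathbf p$, to the columns $\mathbf s$, or to the block preserves the rank of every matrix in $\mathcal A_\theta$.

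If it fails, we may assume by symmetry that $\omega_U(\bar{\mathbf p})\le\sin\theta$. We also have $\omega_Y(\mathbf s)\le\sin\theta$. Choose nonzero $x\in\mathcal K_\theta(U)$ vanishing on $\bar{\mathbf p}$ and nonzero $y\in\mathcal K_\theta(Y)$ vanishing on $\mathbf s$. Then $xy^T$ vanishes on the pattern. ∎

**Corollary 2.5.** *Assume (2.2) and take the reference bases. An exact algorithm whose reads always lie in a cross oversampling pattern, even an adaptively chosen one, needs $m_rm_c\ge ns\sin^4\theta/16$ on some input.*

*Proof.* Some row class contains at most $|I|/r$ elements of $I$, so $\omega_U(I)^2\le2|I|/n$. Likewise $\omega_Y(J)^2\le2|J|/s$. By (2.2), neither $\omega_U(\mathbf p)$ nor $\omega_Y(\mathbf s)$ exceeds $\sin\theta$. Lemmas 2.3 and 2.4 then force $r+m_r>\frac12n\sin^2\theta$ and $r+m_c>\frac12s\sin^2\theta$. Applying (2.2) again gives the claim. ∎

### 2.4. A lower bound for arbitrary oversampling

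We keep the reference bases. A row class and a column class define an $n'\times s'$ *block*. A *hole* in a block is a rectangle $S\times T$ of unread positions with $|S|\ge n'\cos^2\theta$ and $|T|\ge s'\cos^2\theta$. The next lemma adapts the standard counting bound for dispersers [19].

**Lemma 2.6.** *Assume (2.2) and $n\le s$. Suppose that a block has no hole, and that its read entries are covered by 64 rows, 64 columns and $h$ other positions. Then*
$$h\gtrsim s'\min\{n',\ \tan^2\theta\,\log(e\sec\theta)\}.$$

*Proof.* By (2.2), $s'\ge n'\ge256$ and $n'\sin^2\theta\ge128$. Remove the 64 rows, the 64 columns, and every column containing one of the $h$ positions. This would leave a hole if $h\le\frac12s'\sin^2\theta$. Hence $h>\frac12s'\sin^2\theta$, which proves the lemma when $\delta:=\cos^2\theta>1/16$.

Now let $\delta\le1/16$, put $d=h/s'$, and suppose that
$$d\le\min\Big\{\frac{n'}{16},\ \frac1{16\delta}\log\frac1{4\delta}\Big\}. \tag{2.3}$$
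Outside the 64 columns, at least $s'/2-64\ge s'/4$ columns contain at most $2d$ of the $h$ positions.

Choose $a=\lceil\delta n'\rceil\le n'/4$ rows uniformly without replacement, avoiding the 64 rows. At each draw at least $n'/2$ rows are available. Each of the columns just described has no read entry in the chosen rows with probability at least
$$(1-4d/n')^a\ge e^{-8da/n'}\ge e^{-8d\delta-8d/n'}\ge4\delta.$$
The last step uses (2.3) and $\log(1/(4\delta))>1$. Some choice of rows therefore leaves at least $\delta s'$ columns unread, which gives a hole.

So (2.3) fails. Since $\log(1/(4\delta))\ge\frac12\log(e\sec\theta)$ and $1/\delta\ge\tan^2\theta$, the lemma follows. ∎

**Theorem 2.7.** *Assume (2.2) and take the reference bases. Call $A\in\mathcal A_\theta$ admissible if it has $r$ singular values equal to one. Suppose a deterministic algorithm returns $\hat A$ with $\|A-\hat A\|<1$ for every admissible $A$. Then on some admissible input its oversampling cost satisfies*
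$$N\gtrsim\min\{ns,\ r(n+s)\tan^2\theta\,\log(e\sec\theta)\}.$$

*Proof.* Assume $n\le s$. We construct the input while the algorithm runs. Entries outside all blocks are zero. Initially every class is *active*, and a block is active when both of its classes are.

If a query destroys the last hole of an active block, we *mark* that block. Queries in active blocks are answered with zero, with one exception. If a new mark puts either class of the block in more than $r/4$ marked blocks, we *commit* to the block as follows:

- Take a hole $S\times T$ that existed just before the query, and set the block equal to $\mathbf 1_S\mathbf 1_T^T/\sqrt{|S||T|}$.
- Set all other blocks of its two classes to zero.
- Deactivate both classes, and answer the current and later queries in them accordingly.

These values agree with all earlier answers.

Up to and including commitment number $\lceil r/2\rceil$, there are $k\ge\lfloor r/2\rfloor$ active classes on each side. Each belongs to at most $\lfloor r/4\rfloor\le k/2$ marked blocks. The unmarked active blocks thus form a bipartite graph of minimum degree at least $k/2$, which has a perfect matching by Hall's theorem.

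Fill one hole in each matched block with its normalized indicator, with either sign, and put zeros in the remaining positions. The result agrees with all answers and has the form $\sum_{\alpha=1}^r\pm x_\alpha y_{\pi(\alpha)}^T$ for a permutation $\pi$. The $x_\alpha$ are orthonormal, and $U^Tx_\alpha=c_\alpha e_\alpha$ with $c_\alpha\ge\cos\theta$. The same holds for the $y_\beta$. Hence this matrix is admissible.

Before commitment number $\lceil r/2\rceil$ we have $k\ge1$, and two sign choices give admissible inputs at distance 2. The algorithm therefore cannot stop earlier. At that commitment, fix one admissible completion as the input.

Each commitment deactivates a class that belongs to more than $r/4$ marked blocks, and each block has two classes. So at least $r^2/16$ blocks are marked.

Now cover the read entries by $r$ rows, $r$ columns and $N$ other positions. At most $r/64$ row classes contain more than 64 of these rows, and likewise for columns. Discarding the blocks of those classes leaves at least $r^2/32$ marked blocks. Applying Lemma 2.6 to each and summing completes the proof. ∎

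### 2.5. Sparse oversampling

We return to arbitrary $U$ and $Y$. Both constructions below start by splitting rows that carry too much weight. Let $g=\lceil(n+s)/r\rceil$, so that $n+s\le gr\le2(n+s)$. Replace coordinate $i$ of $\mathbb R^n$ by
$$\mu_i=\big\lceil g\|U(i,:)\|^2+gr/n\big\rceil$$
copies, each scaled by $\mu_i^{-1/2}$. Treat $\mathbb R^s$ in the same way, using $Y$. Both maps are isometries, and we denote images by a tilde. They have three properties:

- $\tilde U$ and $\tilde Y$ have at most $3gr$ rows, each of squared norm at most $1/g$.
- If $B\in\mathcal A_\theta(U,Y)$, then $\tilde B\in\mathcal A_\theta(\tilde U,\tilde Y)$.
- Each entry of $\tilde B$ is an entry of $B$ multiplied by a positive factor of at most $\sqrt{ns}/(gr)$.

Expander sampling is known to approximate bilinear forms with an error controlled by the nuclear norm [20]. We apply it to groups of $r$ indices supplied by (P2), which keeps the number of entries linear in $r$.

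**Lemma 2.8.** *There is a set $\Omega$ with $|\Omega|\lesssim r(n+s)\sec^4\theta$ such that*
$$\|B\|_*\le128\sec^2\theta\,\sqrt{rns}\,\|B\|_\Omega\qquad\text{for all }B\in\mathcal A_\theta.$$

*Proof.* Partition the rows of $\tilde U$ using (P2), and cut each part into groups of at most $r$ rows. This needs at most $G=4g$ groups, and we add empty groups to have exactly $G$. The submatrices $\tilde U_a$ satisfy $\|\tilde U_a\|^2\le4/g$. Group the rows of $\tilde Y$ likewise, and let $\tilde B_{ab}$ be the corresponding submatrices of $\tilde B$.

Apply (P3) with $d=\lceil4096\sec^4\theta\rceil$, and put $H=(G/d)\Gamma$. The entries of $H$ are nonnegative and sum to $G^2$, and $\|H-\mathbf 1\mathbf 1^T\|\le2G/\sqrt d$. Define
$$\mathcal E(B)=\sum_{a,b}H_{ab}\,\tilde U_a^T\tilde B_{ab}\tilde Y_b.$$
Let $\Omega$ consist of the positions of $B$ that occur in some $\tilde B_{ab}$ with $H_{ab}>0$. Then $|\Omega|\le Gdr^2\le8dr(n+s)$.

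For unit vectors $x,y$, let $P$ and $Q$ have columns $\tilde U_a^T\tilde x_a$ and $\tilde Y_b^T\tilde y_b$. Then $\|P\|_F^2,\|Q\|_F^2\le4/g$, and
$$\|\mathcal E(xy^T)-U^Txy^TY\|_*=\|P(H-\mathbf 1\mathbf 1^T)Q^T\|_*\le\frac{32}{\sqrt d}\le\frac{\cos^2\theta}{2}.$$
Summing over the SVD of $B$ gives $\|\mathcal E(B)-U^TBY\|_*\le\frac12\cos^2\theta\,\|B\|_*$. By (2.1), $\|U^TBY\|_*\ge\cos^2\theta\,\|B\|_*$.

Finally, the nuclear norm of a matrix with at most $r$ rows and columns is at most $r^{3/2}$ times its largest entry in modulus. Therefore
$$\frac{\cos^2\theta}{2}\|B\|_*\le\|\mathcal E(B)\|_*\le G^2\cdot\frac4g\cdot r^{3/2}\,\frac{\sqrt{ns}}{gr}\|B\|_\Omega=64\sqrt{rns}\,\|B\|_\Omega.\qquad∎$$

For small angles, we first select an oversampled block as in [1], and then read only a sparse part of it. Put
$$N_0=r^2+r(n+s)\tan^2\theta.$$

**Lemma 2.9.** *There are index sets $\bar{\mathbf p},\bar{\mathbf s}$ with $r(|\bar{\mathbf p}|+|\bar{\mathbf s}|)\lesssim N_0$, and a set $\Omega\subset\bar{\mathbf p}\times\bar{\mathbf s}$ with $|\Omega|\lesssim N_0\sec^2\theta$, such that*
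$$\|x\|\le12\sqrt{n/|\bar{\mathbf p}|}\,\|x(\bar{\mathbf p})\|\qquad\text{for }x\in\mathcal K_\theta(U), \tag{2.4}$$
*the analogous bound holds on $\mathcal K_\theta(Y)$, and*
$$\|B\|_*\lesssim\sec^2\theta\,\sqrt{rns}\,\|B\|_\Omega\qquad\text{for }B\in\mathcal A_\theta. \tag{2.5}$$

*Proof.* If $\tan\theta>1/2$, take all indices and use Lemma 2.8.

Otherwise let $m=\lceil\max\{4r,64n\tan^2\theta\}\rceil$. Choose $\bar{\mathbf p}$ by (P1) if $m<n$, and take all rows if $m\ge n$. In both cases
$$\omega:=\omega_U(\bar{\mathbf p})\ge\max\big\{2\tan\theta,\ \tfrac14\sqrt{|\bar{\mathbf p}|/n}\big\}.$$
Write $x\in\mathcal K_\theta(U)$ as $Uz+f$ with $U^Tf=0$. Then
$$\|f\|\le\tan\theta\,\|z\|\le\tfrac12\|U(\bar{\mathbf p},:)z\|.$$
Hence $x(\bar{\mathbf p})$ makes an angle of at most $\pi/6$ with the range of $U(\bar{\mathbf p},:)$. Moreover $\|x(\bar{\mathbf p})\|\ge\frac12\omega\cos\theta\,\|x\|\ge\omega\|x\|/3$, which gives (2.4).

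Choose $\bar{\mathbf s}$ in the same way. For $B\in\mathcal A_\theta$, the submatrix $B(\bar{\mathbf p},\bar{\mathbf s})$ lies in the class $\mathcal A_{\pi/6}$ of the restricted subspaces. Apply Lemma 2.8 to that class to obtain $\Omega$. By (2.1) and (2.4),
$$\|B\|_*\le144\sqrt{\frac{ns}{|\bar{\mathbf p}||\bar{\mathbf s}|}}\;\|B(\bar{\mathbf p},\bar{\mathbf s})\|_*\lesssim\sqrt{rns}\,\|B\|_\Omega.\qquad∎$$

As $\theta\to\pi/2$, this set grows like $\sec^4\theta$. A different construction, proved in §5, gives the correct power.

**Lemma 2.10.** *There is a test set with $|\Omega|\lesssim r(n+s)\sec^2\theta\,\log(er\sec\theta)$.*

We can now state the main result.

**Theorem 2.11.** *Assume (2.2), and put $\Lambda=r(n+s)\tan^2\theta$. Then*
$$\min\{ns,\ \Lambda\log(e\sec\theta)\}\ \lesssim\ N_\theta(n,s,r)\ \lesssim\ \min\{ns,\ \Lambda\sec^2\theta,\ \Lambda\log(er\sec\theta)\}.$$

*Proof.* The lower bound follows from Theorem 2.7, and the upper bound $ns$ is trivial. Under (2.2) we have $N_0\le2\Lambda$, so Lemmas 2.3 and 2.9 give the bound $\Lambda\sec^2\theta$. This implies the third bound when $\tan\theta\le1/2$. When $\tan\theta>1/2$ we have $\sec^2\theta\le5\tan^2\theta$, and Lemma 2.10 applies. ∎

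The two sides differ by a factor $O(1+\log r)$. They agree up to a constant if $\theta$ is bounded away from $\pi/2$, if $r$ is bounded, or if $\sec\theta$ exceeds a fixed positive power of $r$. For $\theta\le\pi/4$, comparison with Corollary 2.5 shows that the pattern of [1] exceeds the optimal worst-case cost by a factor of order at least $\min(n,s)\sin^2\theta/r$.

### 2.6. Error analysis and rank adaptivity

The elimination in Lemma 2.3 may use very small pivots. For perturbed matrices we control the pivots by volume-increasing exchanges, following the maximum-volume approach to rank revelation in [21]. The test set removes the need to inspect the whole residual.

**Algorithm 1.** The inputs are a tolerance $\tau>0$ and the sets $\bar{\mathbf p},\bar{\mathbf s},\Omega$ of Lemma 2.9. Start with empty index sets $I,J$. Write $W=A(I,J)$ and $\hat A=A(:,J)W^{-1}A(I,:)$, with $\hat A=0$ initially. Repeat the first applicable move:

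1. If an entry of $W^{-1}$ exceeds $2/\tau$ in modulus, delete the corresponding indices from $I$ and $J$.
2. If an entry of $A(\bar{\mathbf p},J)W^{-1}$ or $W^{-1}A(I,\bar{\mathbf s})$ exceeds 2 in modulus, make the corresponding row or column exchange.
3. If $|A_{ij}-\hat A_{ij}|>2\tau$ for some $(i,j)\in\Omega$, append $i$ to $I$ and $j$ to $J$.

When no move applies, read the rows $I$ and columns $J$ in full and return $\hat A$.

**Theorem 2.12.** *Let $A=X+E$ with $X\in\mathcal A_\theta$, and let $\tau\ge10r\|E\|$. Algorithm 1 returns a matrix of rank at most $r$ with*
$$\|A-\hat A\|\lesssim\sec^2\theta\,\sqrt{rns}\;\tau.$$
*Its oversampling cost is $\lesssim N_0\big(\sec^2\theta+\log(1+\|A\|/\tau)\big)$.*

*Proof.* Consider a state with $|I|\le r$ in which moves 1 and 2 do not apply. Then $\|W^{-1}\|\le2r/\tau$, so $\|E\|\|W^{-1}\|\le1/5$. It follows that $W_0=X(I,J)$ is nonsingular and $\|E\|\|W_0^{-1}\|\le1/4$. With $\mathrm{Id}$ denoting the identity, define
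$$B=X-X(:,J)W_0^{-1}X(I,:),\qquad E'=E+E(:,J)W_0^{-1}E(I,:),$$
$$L=\mathrm{Id}_n-A(:,J)W^{-1}\mathrm{Id}_n(I,:),\qquad R=\mathrm{Id}_s-\mathrm{Id}_s(:,J)W^{-1}A(I,:).$$
Here $B\in\mathcal A_\theta$ and $\|E'\|\le2\|E\|\le\tau/(5r)$.

Since $B$ vanishes on the rows $I$ and columns $J$, we have $LBR=B$. Also $LX(:,J)=-LE(:,J)$ and $X(I,:)R=-E(I,:)R$. Therefore
$$A-\hat A=LAR=B+LE'R. \tag{2.6}$$
The rows of $L$ indexed by $\bar{\mathbf p}$ and the columns of $R$ indexed by $\bar{\mathbf s}$ have squared norm at most $1+4r\le5r$. Hence $\|LE'R\|_\Omega\le\tau$. If $|I|=r$, then $B=0$ and move 3 does not apply. Thus $|I|$ never exceeds $r$.

By Cramer's rule and the Schur determinant formula, every move more than doubles $|\det W|/\tau^{|I|}$. This quantity starts at 1 and is at most $(1+\|A\|/\tau)^r$. So there are at most $r\log_2(1+\|A\|/\tau)$ moves. Each requires at most $|\bar{\mathbf p}|+|\bar{\mathbf s}|$ entries besides $\Omega$, which proves the cost bound.

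At termination, (2.6) gives $\|B\|_\Omega\le3\tau$. Hence $\|B\|\lesssim\sec^2\theta\sqrt{rns}\,\tau$ by (2.5). Applying (2.4) to the range of $X(:,J)W^{-1}$ yields
$$\|A(:,J)W^{-1}\|\le12\sqrt{n/|\bar{\mathbf p}|}\,\Big(2\sqrt{r|\bar{\mathbf p}|}+\tfrac15\Big)+\tfrac15\lesssim\sqrt{rn}.$$
Thus $\|L\|\lesssim\sqrt{rn}$, and similarly $\|R\|\lesssim\sqrt{rs}$. It follows that $\|LE'R\|\lesssim\sqrt{ns}\,\tau$, and (2.6) completes the proof. ∎

The theorem requires neither (2.2) nor a singular value gap. Suppose the rank-$r$ truncated SVD of $A$ belongs to $\mathcal A_\theta$ and $\sigma_{r+1}(A)>0$. The choice $\tau=10r\sigma_{r+1}(A)$ then gives an error $\lesssim r^{3/2}\sqrt{ns}\sec^2\theta\;\sigma_{r+1}(A)$, using only the outdated singular vectors.

## 3. Demonstration Cases

### 3.1. Rank One

Let $r=1$, $n=s$ and $U=Y=\mathbf 1/\sqrt n$. Put $z=\lfloor n\sin^2\theta\rfloor$ and assume $2z+1\le n$. A nonzero vector in $\mathcal K_\theta(U)$ has at most $z$ zeros, so any $2z+1$ diagonal positions form a test set. No smaller test set exists, because any $2z$ positions are covered by $z$ rows and $z$ columns.

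For $n=10^5$ and $\sin\theta=0.1$, exact recovery is therefore possible with 2001 additional entries. By Lemma 2.4, cross oversampling needs $m_r,m_c\ge1000$, that is, at least $10^6$ additional entries.

### 3.2. A Failure That the Indicators Do Not Detect

Take the reference bases, with $r$ dividing $n$ and $s$ and with $s>r$. Select the indices from $U$ and $Y$ as in [1]. Let $\bar{\mathbf p}$ contain every row index used for the core or for the rank-adaptivity error proxy, and assume $|\bar{\mathbf p}|<n$. DEIM selects one column in each class.

Choose a row class $\alpha$ containing at most $|\bar{\mathbf p}|/r$ elements of $\bar{\mathbf p}$. Let $x$ be the normalized indicator of its other rows, and let $y$ be the normalized indicator of the unselected columns in column class $\alpha$. Let $\Sigma$ be the identity with entry $(\alpha,\alpha)$ replaced by $\epsilon>0$. Set
$$A=U\Sigma Y^T+xy^T.$$

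All sampled entries agree with $U\Sigma Y^T$. Hence CUR-CR-OS returns that matrix, its conditioning indicators are those of $U$ and $Y$, and its error proxy is zero. The actual error is 1, while $\sigma_{r+1}(A)\le\epsilon$. This is consistent with the error bound of [1], whose constants involve the exact singular vectors.

The matrix $A$ is within $\epsilon$ of $\mathcal A_\theta$ for $\sin^2\theta=\max\{|\bar{\mathbf p}|/n,\ r/s\}$. If both ratios are at most 2%, a rotation of less than $8.2^\circ$ causes the failure. Algorithm 1 with $\tau=10r\epsilon$ has an error that tends to zero with $\epsilon$.

## 4. Conclusions

Under (2.2) and for $\theta\le\pi/4$, deterministic exact recovery from outdated singular vectors has worst-case oversampling cost $\Theta(r(n+s)\sin^2\theta)$. Reading an entire oversampled intersection costs at least of order $ns\sin^4\theta$ in the worst case. The saving comes from reading a sparse part of that intersection and letting the residual there choose the pivots.

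A gap of at most $O(1+\log r)$ remains when both $r$ and $\sec\theta$ are large. The lower bound does not cover randomized algorithms that are allowed to fail, or algorithms with more information about the target than its approximate subspaces. Our constants are large, and we have not analyzed the arithmetic cost of constructing the test sets.

## 5. Appendix

### 5.1. Proof of Lemma 2.10

We use the sparse-basis counting method of Golovnev, Regev and Weinstein [22], extended to arbitrary fields by means of zero patterns in [23]. In our setting, the angle condition supplies the sparse bases through matroid packing. Three further published results are needed.

- **(P4)** [24]. The rows of a rank-$k$ matrix $B$ contain $t$ disjoint bases of its row space if $|T^c|\ge t\,(k-\operatorname{rank}B(T,:))$ for every row set $T$.
- **(P5)** [25]. A list of $m$ polynomials of degree at most $D$ in $\nu$ variables has at most $\binom{mD+\nu}{\nu}$ zero patterns.
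- **(P6)** [26]. Consider a family of subsets of a finite probability space, each of measure at least $\varepsilon$. Suppose it has at most $\Pi$ distinct intersections with any set of at most $2q$ points, where $q\ge8/\varepsilon$. Then $q$ independent samples miss some member with probability at most $2\Pi\,2^{-\varepsilon q/2}$.

Use the splitting of §2.5 and put $t=\lfloor g\cos^2\theta\rfloor$. If $t=0$, then $ns\le r(n+s)\sec^2\theta$ and we take all positions. Otherwise pad the split matrices with zeros to order $M=3gr$. Put $\rho=eM/t$, so that $8\le\rho\le6er\sec^2\theta$.

*Disjoint bases.* Let $B\in\mathcal A_\theta$ have rank $k\ge1$, and let $T$ be a set of rows of $\tilde B$. The vectors in the range of $\tilde B$ that vanish on $T$ form a subspace of dimension $z=k-\operatorname{rank}\tilde B(T,:)$. If $Z$ is an orthonormal basis of it, then
$$z\cos^2\theta\le\|\tilde U^TZ\|_F^2\le\|\tilde U(T^c,:)\|_F^2\le|T^c|/g.$$
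By (P4), $\tilde B$ has $t$ disjoint row bases. It likewise has $t$ disjoint column bases.

*Sparse bases.* Let $K$ agree with $\tilde B$ on the intersection of these $tk$ rows and $tk$ columns, and vanish elsewhere. Each row basis meets each column basis in a nonsingular matrix. So $K$ has $w\ge t^2k$ nonzero entries. Put $v=\lfloor w/t\rfloor$, and note that $tk\le v\le Mk$.

By averaging, there are a row basis $I$ and a column basis $J$ such that $K(I,:)$ and $K(:,J)$ each have at most $v$ nonzero entries. Moreover,
$$\det(K(I,J))\,K=K(:,J)\operatorname{adj}(K(I,J))\,K(I,:). \tag{5.1}$$

*Counting.* Let $\mathcal F_v$ be the family of supports of all matrices $K$ obtained in this way with a given $v$. Each member has at least $tv$ positions. We describe $K$ by the following data:

- The rank $k$, with at most $v\le\rho^v$ choices.
- The sets $I,J$, with at most $M^{2k}\le\rho^{2tk}\le\rho^{2v}$ choices.
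- The supports of $K(I,:)$ and $K(:,J)$, with at most $(eMk/v)^{2v}\le\rho^{2v}$ choices.

For each of these at most $\rho^{5v}$ descriptions, the entries of (5.1) are polynomials of degree at most $k+1$ in at most $2v$ variables.

Let $\kappa=40\log_2\rho$ and $q=\lceil\kappa M^2/t\rceil$. By (P5), the number of zero patterns of these polynomials on any $2q$ positions is at most
$$\binom{2q(k+1)+2v}{2v}\le\big(e(1+2q/t)\big)^{2v}\le(2\kappa\rho^2)^{2v}.$$

*Sampling.* Draw $q$ positions independently and uniformly from the $M\times M$ array. Apply (P6) to $\mathcal F_v$ with $\varepsilon=tv/M^2$, so that $\varepsilon q\ge\kappa v\ge8$. The probability of missing a member of some $\mathcal F_v$ is at most
$$2\sum_{v\ge1}\big(4\kappa^2\rho^9\,2^{-\kappa/2}\big)^v=2\sum_{v\ge1}\big(4\kappa^2\rho^{-11}\big)^v<1,$$
where we used $\rho\ge8$ and $\kappa\le15\rho$.

Some sample therefore meets the support of $\tilde B$ for every nonzero $B\in\mathcal A_\theta$. The corresponding positions of the original matrix form a test set. Its size is at most
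$$q\le\kappa M\rho\lesssim r(n+s)\sec^2\theta\,\log(er\sec\theta).\qquad∎$$
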